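# On the Exact Efficiency of Posterior Averages Computed from Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Ding and Carin bound the mean square error (MSE) of a stochastic gradient MCMC average by $O(L^{-2K/(2K+1)})$, for $L$ gradient evaluations and an integrator of order $K$. Later methods reach the order $1/L$ under additional structure. We determine the best possible leading term, including its constant. It equals $\mathsf W^2/L$, where $\mathsf W$ is a 1-Wasserstein distance in a metric given by the covariance of the gradient noise. We construct an exactly unbiased estimator with MSE at most $(\mathsf W^2+CL^{-\gamma})/L$. It needs no convexity, no smoothness of the test function and no knowledge of the noise covariance. Matching Cramér–Rao and local minimax bounds hold for adaptive algorithms. We also find the exact constant $\mathsf V$ for algorithms that evaluate gradients at points distributed like the posterior, as stochastic gradient MCMC does. For multimodal posteriors, $\mathsf V/\mathsf W^2$ can be exponentially large in the barrier height.

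## 1 Introduction

A basic task in large-scale Bayesian learning is to compute a posterior average
$$\bar\phi=\int_{\mathbb R^d}\phi(x)\rho(x)\,dx,\qquad \rho=e^{-U}/Z,$$
when only minibatch estimates of $\nabla U$ are affordable. Stochastic gradient MCMC (SG-MCMC) methods, such as SGLD [2] and SGHMC [3], insert these estimates into a discretized diffusion and average $\phi$ along its path. For $L$ steps of size $h$ with a $K$th-order integrator, the main results of Chen, Ding and Carin [1] state that
$$|\mathbb E\hat\phi-\bar\phi|=O\Big(\frac1{Lh}+h^K\Big),\qquad \mathbb E(\hat\phi-\bar\phi)^2=O\Big(\frac vL+\frac1{Lh}+h^{2K}\Big),\tag{1}$$
where $v$ measures the variance of the gradient noise. Tuning $h$ gives an MSE of order $L^{-2K/(2K+1)}$.

Later work has both qualified and improved (1). Independent minibatches can cause a first-order bias even with a second-order integrator [4], and nothing below relies on (1). Ye et al. [5] recover the rate $L^{-4/5}$ for nonconvex potentials by correcting the injected noise. For strongly log-concave targets, multilevel methods reach $1/L$ up to logarithms [6, 7], and the finite-sum estimator of Chada et al. [8] is unbiased with variance $O(1/L)$. The Zig-Zag process has no stationary bias when almost sure gradient bounds are available [9]. Chen, Chewi, Daskalakis and Rakhlin [10] sample at polylogarithmic cost under light-tailed noise and isoperimetry. Ou and Wang [11] determine, up to constants, the cost of strongly log-concave sampling in fixed dimension. To our knowledge, the smallest attainable value of $L\cdot\mathrm{MSE}$ has not been identified.

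This paper identifies it. The contributions are:

*i)* an estimator with zero bias and MSE $(\mathsf W^2+o(1))/L$, with a finite-$L$ remainder;

*ii)* lower bounds showing that $\mathsf W^2$ is optimal for each target and each noise law;

*iii)* matching bounds with a second constant $\mathsf V$ for algorithms whose queries follow the posterior, whatever integrator or post-processing they use.

Cost is measured in gradient queries, and computation between queries is free, as in [11]. The estimator is not a Markov chain average. Its remainder deteriorates with the dimension, which we show to be unavoidable.

## 2 Preliminaries & Two Efficiency Constants

Let $U\in C^1(\mathbb R^d)$ with $U(0)=0$. A query at $x$ returns a fresh draw $g\sim P_x$, where the Markov kernel $P_x$ has mean $b(x)=\nabla U(x)$ and covariance $\Sigma(x)$. We call $\mathcal P=(U,P)$ an *instance*.

An *algorithm* knows $\phi$. It uses earlier replies and a random seed to choose query points $x_1,x_2,\dots$, stops after an almost surely finite number $N$ of queries, and outputs $\hat\phi$. This model covers SG-MCMC with independent minibatches. It does not allow selecting or reusing individual data points.

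Fix $r\ge1$ and put $w(x)=(1+|x|)^r$. For matrices, $\|\cdot\|$ is the Frobenius norm.

**Definition 1.** Let $\nu$ be integrable with $\int\nu=0$. A *flow* for $\nu$ is a vector field $J$ with $\int w|J|<\infty$ and
$$\int J\cdot\nabla f=\int f\nu\qquad\text{for all }f\in C_c^\infty.\tag{2}$$
The set of flows is denoted by $\mathcal J(\nu)$.

Replacing $U$ by $U+tf$ changes $\bar\phi$ to first order by $-t\operatorname{Cov}_\rho(\phi,f)$. This equals $-t\int J\cdot\nabla f$ for every flow $J$ of $(\phi-\bar\phi)\rho$. Locally, therefore, the task is to estimate the linear functional $\int J\cdot\nabla U$.

If queries have density $q$, the noise contributes a variance $\int J^\top\Sigma J/q$ per query. Optimizing over both $q$ and $J$, or over $J$ alone with $q=\rho$, suggests the constants $\mathsf W^2$ and $\mathsf V$, where
$$\mathsf W=\inf_{J\in\mathcal J((\phi-\bar\phi)\rho)}\int|\Sigma^{1/2}J|,\qquad \mathsf V=\inf_{J\in\mathcal J((\phi-\bar\phi)\rho)}\int\frac{J^\top\Sigma J}{\rho}.\tag{3}$$
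By Cauchy–Schwarz, $\mathsf W^2\le\mathsf V$.

The first problem in (3) is Beckmann's minimal flow problem [12], [13, Ch. 4]. For continuous nondegenerate $\Sigma$, its value is the 1-Wasserstein distance between $(\phi-\bar\phi)_+\rho$ and $(\phi-\bar\phi)_-\rho$ for the length element $(dx^\top\Sigma\,dx)^{1/2}$. The reduction of optimal design to an $L^1$ problem is familiar from Elfving's theorem for linear regression [14].

## 3 Convergence Analysis

This section states the upper bounds, the matching lower bounds, and a limit on the remainder. The estimator is described in Section 4, and proofs are in the appendices.

### 3.1 Finite-time error analysis

**Assumption 1.** There are known constants $A,r\ge1$, $\beta\in(0,1]$ and $p\in(2,4]$ such that, for all $x$:

(a) $U(x)\ge U_-(x):=d\log(1+|x|)+12\log w(x)-A$;

(b) $\big(\int|g|^pP_x(dg)\big)^{1/p}\le Aw(x)$, and $\phi$ is measurable with $|\phi(x)|\le Aw(x)$;

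(c) $|b(x)-b(y)|+\|\Sigma(x)-\Sigma(y)\|\le Aw(x)^2|x-y|^\beta$ whenever $|x-y|\le1$.

**Assumption 2.** $\Sigma(x)\succeq A^{-1}I$ for all $x$.

Assumption 1 holds, for example, for a finite dataset with Lipschitz minibatch gradients, a dissipative $U$ and a measurable $\phi$ of polynomial growth. It involves no mixing rate or Poisson equation. Below, $C$ and $L_0$ depend only on $(d,A,r,\beta,p)$, and
$$\gamma=\frac{\beta(p-2)}{132\,d\,r}.$$

**Theorem 1.** *Let Assumption 1 hold and $L\ge L_0$. Algorithm 1 with the transport design satisfies $\mathbb EN\le L$ and*
$$\mathbb E\hat\phi=\bar\phi,\qquad \mathbb E(\hat\phi-\bar\phi)^2\le\frac CL,\qquad \limsup_{L\to\infty}L\,\mathbb E(\hat\phi-\bar\phi)^2\le\mathsf W^2 .$$
*If Assumption 2 also holds, then*
$$\mathbb E(\hat\phi-\bar\phi)^2\le\frac{\mathsf W^2+CL^{-\gamma}}{L}.$$
*The capped version, which outputs $0$ instead of making an $(L+1)$-th query, obeys the same MSE bounds and has bias at most $CL^{-1-\gamma/2}$.*

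The leading term is due entirely to gradient noise. The Monte Carlo variance $\operatorname{Var}_\rho(\phi)/L$, which an average of $L$ exact posterior samples would incur, is absent.

The transport design depends on $\phi$, whereas one SG-MCMC run serves all test functions. The second design keeps that property.

**Theorem 2.** *Let Assumptions 1 and 2 hold and $L\ge L_0$. The queries of Algorithm 1 with the posterior design do not depend on $\phi$, and $\mathbb EN\le L$. For every measurable $\phi$ with $|\phi|\le Aw$,*
$$\mathbb E\hat\phi=\bar\phi,\qquad \mathbb E(\hat\phi-\bar\phi)^2\le\frac{\mathsf V+C(1+\mathsf V)L^{-\gamma}}{L}.$$
*The capped version obeys the same MSE bound.*

To compare with (1), suppose that $\psi\in C^2$ solves the Poisson equation $\rho^{-1}\nabla\cdot(\rho\nabla\psi)=\phi-\bar\phi$ and that $|\nabla\psi|/w$ is bounded. Then $-\rho\nabla\psi$ is a flow, so
$$\mathsf W^2\le\mathsf V\le\int\nabla\psi^\top\Sigma\nabla\psi\,\rho .$$
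For SGLD, the right side is the stationary variance of the martingale increments that produce $v/L$ in (1). Thus the two dominant terms of (1) can be removed, and only its smallest term is intrinsic.

### 3.2 Lower bounds

The lower bounds use the dual form of (3). Write $\iota_f=\nabla f^\top\Sigma^{-1}\nabla f$.

**Lemma 3.** *Under Assumptions 1 and 2,*
$$\mathsf W^2=\sup_{0\ne f\in C_c^\infty}\frac{\operatorname{Cov}_\rho(\phi,f)^2}{\sup_x\iota_f(x)},\qquad \mathsf V=\sup_{0\ne f\in C_c^\infty}\frac{\operatorname{Cov}_\rho(\phi,f)^2}{\int\iota_f\,\rho}.$$

Consider a sequence of algorithms, the $L$-th making at most $L$ queries. We say that it *tracks the posterior* at $\mathcal P$ if $L^{-1}\sum_{l\le N}u(x_l)\to\int u\rho$ in probability for every $u\in C_c$. This is the usual consistency property of SG-MCMC, applied to the points where gradients are evaluated.

Let $\mathfrak C$ be the class of instances satisfying Assumptions 1 and 2 with $2A$ in place of $A$.

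**Theorem 4.** *Let $\mathcal P$ satisfy Assumptions 1 and 2, and let $x\mapsto P_x$ be locally $\beta$-Hölder in the 1-Wasserstein distance.*

*(i) Every algorithm that is unbiased with bounded MSE on $\mathfrak C$, and has $\mathbb EN\le L$ at $\mathcal P$, satisfies $\mathbb E(\hat\phi-\bar\phi)^2\ge\mathsf W^2/L$ at $\mathcal P$.*

*(ii) For every $\kappa<\mathsf W^2$ there are $a<\infty$ and a path $(\mathcal P_t)$ in $\mathfrak C$ with $\mathcal P_0=\mathcal P$ such that every sequence of algorithms with $\mathbb E_tN\le L$ along the path satisfies*
$$\liminf_{L\to\infty}\ \sup_{|t|\le a/\sqrt L}L\,\mathbb E_t(\hat\phi-\bar\phi_t)^2\ge\kappa .$$

*(iii) For sequences that track the posterior at $\mathcal P$, statement (ii) holds for every $\kappa<\mathsf V$.*

The continuity hypothesis holds for Gaussian noise, and for finite datasets with locally Lipschitz minibatch gradients.

**Remark 5.** All three bounds are attained by Algorithm 1 run with the constant $2A$. By Theorems 1 and 4(i), the transport design satisfies
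$$\mathsf W^2\le L\,\mathbb E(\hat\phi-\bar\phi)^2\le\mathsf W^2+CL^{-\gamma}.$$
Along the paths constructed for (ii) and (iii), the limsup of the local supremum is at most $\mathsf W^2$ for the transport design and at most $\mathsf V$ for the posterior design. The capped posterior design tracks the posterior.

### 3.3 The size of the remainder

The exponent $\gamma$ has not been optimized, but its order $1/d$ is correct.

**Theorem 6.** *Let $d\ge5$, $r=\beta=1$, $p=4$ and $\phi(x)=x_1$. There are $A,c>0$, depending only on $d$, with the following property. For every algorithm making at most $L$ queries, some instance satisfying Assumptions 1 and 2 has $\mathsf W^2\le\mathsf V\le2$ and*
$$L\,\mathbb E(\hat\phi-\bar\phi)^2\ge\mathsf V+cL^{-4/(d-1)}.$$

## 4 An Efficient Unbiased Estimator

The estimator expands $e^{-U}$ around a pilot estimate. Almost all queries go to the linear term, which is estimated through a flow. The nonlinear remainder and $1/Z$ are estimated without bias at a vanishing fraction of the cost.

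Correcting a pilot in this way follows one-step estimation in semiparametric statistics [19, Ch. 25] and surrogate-based Monte Carlo [17, 18]. We also use the Poisson estimator [15], applied to line integrals of stochastic gradients as in [10], and a randomized geometric series as in [16].

Let $q_0$ be the probability density proportional to $(1+|x|)^{-d}w^{-9}$, so that
$$\int w^8q_0\le C,\qquad e^{-U_-}\le Cq_0w^{-3}.\tag{4}$$
Let $T$ be uniform on $[0,1]$, and let $q_1$ be the density of $TX$ for an independent $X\sim q_0$. One query gives the variable $Y(x)=x\cdot g$ with $g\sim P_{Tx}$. It satisfies
$$\mathbb EY(x)=U(x),\qquad \|Y(x)\|_{L^p}\le Aw(x)^2 .\tag{5}$$
In particular $U_-\le U\le Aw^2$, and therefore $C^{-1}\le Z\le C$.

**Lemma 7.** *Under Assumption 1, the following variables can be generated.*

*(a) For $s\in[0,1]$, a variable $\mathcal E_s(x)$ with mean $e^{-sU(x)}$ and second moment at most $e^{1-2sU(x)}$. Its number of queries is Poisson with mean $A^2w(x)^4$.*

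*(b) A variable $H$ with mean $1/Z$. Both $H$ and its number of queries have second moment at most $C$.*

**Lemma 8.** *Let Assumption 1 hold, $0<\epsilon\le1/2$ and $Q=\{w\le1/\epsilon\}$. With at most $C\epsilon^{-42d/(\beta(p-2))}$ queries at predetermined or independently drawn points, one can construct $\hat U$, $\hat b$ and a symmetric matrix field $S$ as follows. Put $M=\Sigma+(b-\hat b)(b-\hat b)^\top$. Always,*
$$U_-\le\hat U\le Aw^2,\quad|\hat b|\le Aw,\quad 2\epsilon I\preceq S\preceq2A^2w^2I,\quad M\preceq C\epsilon^{-3}S,$$
*and $S=A^2w^2I$ outside $Q$. On an event $G$ of probability at least $1-C\epsilon^5$, we have $M\preceq S$ everywhere and*
$$|\hat U-U|\le\epsilon,\qquad S\preceq\Sigma+3\epsilon I\qquad\text{on }Q.$$

**Algorithm 1.** Set $\epsilon=L^{-\beta(p-2)/(44d)}$ and
$$n_1=\lceil(1-\epsilon^{1/3})L\rceil,\quad n_2=\lceil\epsilon^3L\rceil,\quad n_3=\lceil\epsilon L\rceil,\quad m=\lceil\epsilon^{-2}\rceil .$$
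Every draw below uses fresh randomness.

1. *Pilot.* Obtain $(\hat U,\hat b,S)$ from Lemma 8. Let $\hat\rho\propto e^{-\hat U}$, $c=\int\phi\hat\rho$ and $\hat\mu=(\phi-c)e^{-\hat U}$. Then $\int\hat\mu=0$.

2. *Design.* Choose $J\in\mathcal J(\hat\mu)$ and a density $q$ in one of two ways.
   - *Transport design:* $J$ minimizes $\int|S^{1/2}J|$ to within $\epsilon$, and $q\propto|S^{1/2}J|$. If $J=0$, take $q=q_0$.
   - *Posterior design:* $q=(1-\sqrt\epsilon)\hat\rho+\sqrt\epsilon\,q_1$, and $J$ minimizes $\int J^\top SJ/q$ to within $\epsilon$.

3. *Linear term.* Draw $X_i\sim q$ and $g_i\sim P_{X_i}$ for $i\le n_1$, and set
$$\hat D_1=\int\hat\mu\hat U-\int J\cdot\hat b-\frac1{n_1}\sum_{i=1}^{n_1}\frac{J(X_i)\cdot(g_i-\hat b(X_i))}{q(X_i)} .$$

4. *Remainder.* Let $\hat D_2$ be the average of $n_2$ copies of
$$B=\frac{\phi(X)-c}{q_0(X)}\,\big(\bar Y-\hat U(X)\big)\big(\bar Y'-\hat U(X)\big)\,(1-s)\,e^{-(1-s)\hat U(X)}\,\mathcal E_s(X).$$
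Here $X\sim q_0$, $s$ is uniform on $[0,1]$, and $\bar Y,\bar Y'$ are two averages of $m$ copies of $Y(X)$ each.

5. *Output.* Let $\hat H$ be the average of $n_3$ copies of $H$. Return $\hat\phi=c+(\hat D_1+\hat D_2)\hat H$.

Both problems in step 2 are convex and use no queries.

## 5 Examples

**Bounded noise.** Let $A^{-1}I\preceq\Sigma\preceq\sigma^2I$. Lemma 3 gives $\mathsf W\le\sigma\,\mathbb E_\rho\big[|\phi-\bar\phi|\,|X-\mathbb E_\rho X|\big]$, with no dependence on mixing. If $\rho$ has Poincaré constant $C_P$, it also gives $\mathsf V\le\sigma^2C_P\operatorname{Var}_\rho\phi$.

**Gaussian posteriors.** Let $\rho$ be Gaussian with covariance $\Omega$, let $\Sigma$ be constant, and let $\phi(x)=a\cdot x$. Then $\rho\,\Omega a$ is a flow, and every flow has integral $\Omega a$ by Lemma 9(a) below. Hence $\mathsf W^2=\mathsf V=a^\top\Omega\Sigma\Omega a$, which is the Polyak–Juditsky variance for locating the mode [23].

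The constants differ for the test function $\phi(x)=x^2$ used in [1]. With $\rho=\mathcal N(0,1)$ and $\Sigma=\sigma^2$, the only flow is $x\rho$. Thus $\mathsf W^2=2\sigma^2/\pi$ and $\mathsf V=\sigma^2$.

**A double well.** Let $d=1$, $U=\lambda(x^2-1)^2-\lambda$, $\Sigma=\sigma^2$ and $\phi=\operatorname{sign}$. The only flow is $J(x)=\int_{|x|}^\infty\rho$. For large $\lambda$ and $|x|\le\lambda^{-1/2}$, we have $J\ge1/4$ and $\rho=O(\sqrt\lambda\,e^{-\lambda})$. Therefore, as $\lambda\to\infty$,
$$\mathsf W=\sigma\,\mathbb E_\rho|X|\to\sigma,\qquad \mathsf V=\sigma^2\int J^2/\rho\gtrsim\sigma^2e^\lambda/\lambda .$$
The relative weight of the two modes depends on gradients at the barrier, which a posterior sampler rarely evaluates. By Theorem 4(iii), no integrator or control variate removes this loss.

## 6 Conclusion

With $L$ stochastic gradients, a posterior average can be estimated without bias and with MSE $(\mathsf W^2+o(1))/L$, and this constant is optimal. Restricting the queries to follow the posterior raises the optimal constant to $\mathsf V$. Theorem 6 shows that the uniform approach to these limits is slow in high dimension. Which structural assumptions allow them to be reached with polynomial computation remains open.

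# Supplementary Material

## A More Details on Flows

**Lemma 9.** *Let $\int\nu=0$ and $|\nu|\le aq_0$.*

*(a) For $J\in\mathcal J(\nu)$, identity (2) holds for every locally Lipschitz $f$ with $|\nabla f|/w$ essentially bounded.*

*(b) There is $J^\nu\in\mathcal J(\nu)$ with $\big(\int w|J^\nu|\big)^2\le\int w^2|J^\nu|^2/q_1\le Ca^2$. Moreover, $q_1\ge q_0/C$.*

*(c) Let $S$ be a measurable symmetric matrix field with $k^{-1}I\preceq S\preceq kw^2I$ for some $k$. Then*
$$\inf_{J\in\mathcal J(\nu)}\int|S^{1/2}J|=\sup\Big\{\int f\nu:\ f\text{ locally Lipschitz},\ f(0)=0,\ |S^{-1/2}\nabla f|\le1\text{ a.e.}\Big\}.$$

*Proof.* (a) Mollification gives (2) for compactly supported Lipschitz $f$. In general, multiply $f$ by $\chi(x/k)$, where $\chi\in C_c^\infty$ equals 1 near the origin. Since $|f|=O(1+|x|w)$, the gradient of the product is $O(w)$ uniformly in $k\ge1$. Also $|f\nu|=O(w^2q_0)$. Dominated convergence applies to both sides.

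(b) We have $q_1(y)=\int_0^1q_0(y/t)t^{-d}dt\ge q_0(2y)/2\ge q_0(y)/C$. For $X\sim q_0$, define
$$J^\nu(y)=y\int_0^1\nu(y/t)\,t^{-d-1}dt=q_1(y)\,\mathbb E\Big[\frac{\nu(X)}{q_0(X)}X\ \Big|\ TX=y\Big].$$
For $f\in C_c^\infty$,
$$\int J^\nu\cdot\nabla f=\int\nu(x)\int_0^1x\cdot\nabla f(tx)\,dt\,dx=\int(f-f(0))\nu=\int f\nu .$$
Jensen's inequality and (4) give $\int w^2|J^\nu|^2/q_1\le a^2\mathbb E[w(TX)^2|X|^2]\le Ca^2$. The other inequality is Cauchy–Schwarz.

(c) This is a weighted form of the classical duality [13]. Part (a) gives "$\ge$". The infimum is the distance from $J^\nu$ to the subspace $\mathcal J(0)$ in the norm $\int|S^{1/2}J|$. By Hahn–Banach, it equals $\int u\cdot J^\nu$ for a field $u$ that annihilates $\mathcal J(0)$ and satisfies $|S^{-1/2}u|\le1$.

For $\chi\in C_c^\infty$, the field $(\partial_j\chi)e_i-(\partial_i\chi)e_j$ lies in $\mathcal J(0)$. Hence $u$ is curl-free as a distribution. Being locally bounded, it equals $\nabla f$ for a locally Lipschitz $f$ with $f(0)=0$. By (a), $\int u\cdot J^\nu=\int f\nu$. ∎

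Under Assumption 1, (4) gives $|\bar\phi|\le C$ and $|\phi-\bar\phi|\rho\le Cq_0$. So Lemma 9 applies to $(\phi-\bar\phi)\rho$, and $\mathsf W\le C$.

**Lemma 10.** *Let Assumptions 1 and 2 hold and $R>0$. Let $f$ be locally Lipschitz with $f(0)=0$, $|\nabla f|\le2Aw$ a.e., and $\iota_f\le1$ a.e. on $\{|x|\le R\}$. Then there is a compactly supported Lipschitz $f_R$ with $\iota_{f_R}\le1$ a.e. and $|\operatorname{Cov}_\rho(\phi,f-f_R)|\le C/R$. In particular, $\operatorname{Cov}_\rho(\phi,f)\le\mathsf W+C/R$.*

*Proof.* Let $\tau(x)=A^{-1/2}(R-|x|)_+$, so that $\iota_\tau\le1$. Put $f_R=\max(-\tau,\min(f,\tau))$. It vanishes outside the ball. Almost everywhere inside, its gradient is $\nabla f$ or $\pm\nabla\tau$.

Where $f_R\ne f$, we have $R\le|x|+\sqrt A|f|\le Cw^2$. Hence $|f-f_R|\le|f|\cdot Cw^2/R\le Cw^4/R$, and (4) bounds the covariance. Finally, $\operatorname{Cov}_\rho(\phi,f_R)\le\mathsf W$ by Lemma 9(c). ∎

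*Proof of Lemma 3.* In both formulas, "$\ge$" follows from (2) and Cauchy–Schwarz.

For the converse for $\mathsf W$, take a nearly optimal $f$ in Lemma 9(c) with $S=\Sigma$. Replace it by $f_R$ with $R$ large, and mollify. Since $\Sigma$ is continuous and nondegenerate, the mollified functions have $\sup\iota\le1+o(1)$. Their covariances with $\phi$ converge to that of $f_R$.

For $\mathsf V$, suppose the supremum $\mathsf V'$ is finite. The functional $\nabla f\mapsto\operatorname{Cov}_\rho(\phi,f)$ has norm $\sqrt{\mathsf V'}$ for the inner product $\int u^\top\Sigma^{-1}u'\rho$. Let $u$ be its Riesz representer in the closure of these gradients, and put $J=\rho\Sigma^{-1}u$. Then (2) holds, $\int J^\top\Sigma J/\rho=\mathsf V'$, and $(\int w|J|)^2\le A\mathsf V'\int w^2\rho<\infty$. Thus $\mathsf V\le\mathsf V'$. ∎

The choices in step 2 of Algorithm 1 can be made measurably. Take the first suitable field $J^{\hat\mu}+J_k$, where $(J_k)$ is a fixed sequence in $\mathcal J(0)$. For the transport design, choose the sequence dense for the norm $\int w|J|$. For the posterior design, choose it dense among the fields of finite norm $(\int w^2|J|^2/q_1)^{1/2}$. For fixed $\epsilon$, this norm is equivalent to $(\int J^\top SJ/q)^{1/2}$.

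## B The Proofs of Lemmas 7 and 8

*Proof of Lemma 7.* (a) Let $\lambda=A^2w(x)^4$ and $n\sim\mathrm{Poisson}(\lambda)$. With independent copies $Y_j$ of $Y(x)$, put $\mathcal E_s(x)=\prod_{j\le n}(1-sY_j/\lambda)$. The Poisson generating function and (5) give
$$\mathbb E\mathcal E_s=e^{-sU},\qquad\mathbb E\mathcal E_s^2=\exp\big(-2sU+s^2\mathbb EY^2/\lambda\big)\le e^{1-2sU}.$$

(b) For $X\sim q_0$, the variable $\hat Z=\mathcal E_1(X)/q_0(X)$ has mean $Z$ and second moment at most $M_0:=e\int e^{-2U_-}/q_0<\infty$. By (4), its cost has second moment at most $C$.

Put $Z_-=\int e^{-Aw^2}\le Z$, $\alpha=Z_-/M_0$ and $\vartheta=(1-\alpha Z_-)^{1/2}\in(0,1)$. Then
$$\mathbb E(1-\alpha\hat Z)^2\le1-2\alpha Z_-+\alpha^2M_0=\vartheta^2 .$$
Draw $j\ge0$ with probability $(1-\vartheta)\vartheta^j$. With independent copies $\hat Z_i$, set
$$H=\frac{\alpha}{(1-\vartheta)\vartheta^j}\prod_{i\le j}(1-\alpha\hat Z_i).$$
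Then $\mathbb EH^2\le\alpha^2/(1-\vartheta)^2$ and $\mathbb EH=\alpha\sum_{j\ge0}(1-\alpha Z)^j=1/Z$. The cost is a geometric sum of independent costs with bounded second moment. ∎

*Proof of Lemma 8.* Outside $Q$, set $\hat U=U_-$, $\hat b=0$ and $S=A^2w^2I$. There $M=\mathbb Egg^\top\preceq S$.

Take a $\delta$-net of the ball $Q$, contained in $Q$, with $\delta=(\epsilon^3/(2A))^{1/\beta}$. It can be chosen with at most $C\epsilon^{-4d/\beta}$ points. By Assumption 1, each of $U,b,\Sigma$ changes by at most $\epsilon/2$ between a point of $Q$ and its nearest net point.

At each net point, average $n$ copies of each of $Y$, $g$ and $gg^\top$. With $s=p/2\in(1,2]$, each entry has $L^s$ norm at most $A^2\epsilon^{-2}$. For independent centered variables, $\mathbb E|\sum\xi_i|^s\le2\sum\mathbb E|\xi_i|^s$ [24]. So, for a fixed small constant $c_0$, an entry is misestimated by more than $c_0\epsilon^2$ with probability at most $Cn^{1-s}\epsilon^{-8}$.

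Take $n=\lceil\epsilon^{-(13+4d/\beta)/(s-1)}\rceil$, and let $G$ be the event that no entry is misestimated. A union bound gives $\mathbb P(G^c)\le C\epsilon^5$. The number of queries is deterministic and at most $C\epsilon^{-21d/(\beta(s-1))}$, as claimed. If $c_0$ is small enough, then on $G$ the resulting estimates of $U$, $b$ and $\Sigma=\mathbb Egg^\top-bb^\top$ are accurate to $\epsilon/2$ on the net.

Extend these estimates to $Q$ by nearest neighbours. Project them pointwise onto the convex sets
$$[U_-,Aw^2],\qquad\{|b'|\le Aw\},\qquad\{0\preceq\Sigma'\preceq A^2w^2I\},$$
and call the results $\hat U,\hat b,\hat\Sigma$. These sets contain the true values, so on $G$ all three errors are at most $\epsilon$ on $Q$.

Put $S=\hat\Sigma+2\epsilon I$ on $Q$. On $G$ we get $M\preceq\Sigma+\epsilon^2I\preceq S\preceq\Sigma+3\epsilon I$ there. In all cases, $M\preceq4A^2w^2I\preceq2A^2\epsilon^{-3}S$ on $Q$. ∎

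## C The Proofs of Theorems 1 and 2

Choose $L_0$ so that $\epsilon$ is sufficiently small. Note that $\epsilon\ge L^{-1/22}$ and $L^{-\gamma}=\epsilon^{1/(3r)}$. Write $\mathbb E'$ and $\operatorname{Var}'$ for moments conditional on the pilot, and put
$$\Delta=U-\hat U,\qquad\mu=(\phi-\bar\phi)e^{-U},\qquad\Gamma=\int\frac{J^\top SJ}{q},$$
with $0/0=0$.

**Step 1: preliminary bounds.** By (4) and Lemma 8, we always have $|c|\le C$, $|\hat\mu|\le Cq_0$ and $|\Delta|\le2Aw^2$. Comparing $J$ with $J^{\hat\mu}$ gives $\Gamma=(\int|S^{1/2}J|)^2\le C$ for the transport design, and $\Gamma\le C\epsilon^{-1/2}$ for the posterior design.

On $G$ we have, with room to spare,
$$|\hat U-U|\le2\epsilon,\qquad S\preceq\Sigma+4\epsilon I\qquad\text{on }Q.\tag{6}$$
Since $\epsilon w>1$ outside $Q$, (6) implies that everywhere
$$|e^{-\hat U}-e^{-U}|\le e^{-U_-}\min(1,|\Delta|)\le C\epsilon q_0w^{-2}.$$
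Consequently,
$$\Big|\int e^{-\hat U}-Z\Big|+|c-\bar\phi|\le C\epsilon,\qquad|\hat\mu-\mu|\le C\epsilon q_0,\qquad|\Delta|\le C\epsilon w^3.\tag{7}$$

**Step 2: unbiasedness.** Let $D=\int\hat\mu e^{-\Delta}=Z(\bar\phi-c)$. Taylor's formula and $\int\hat\mu=0$ give
$$D=-\int\hat\mu\Delta+\int(\phi-c)\Delta^2\int_0^1(1-s)e^{-(1-s)\hat U-sU}\,ds\,dx .$$
By Lemma 9(a), $\int J\cdot b=\int\hat\mu U$, so the first term equals $\mathbb E'\hat D_1$. Given $(X,s)$, the variables $\bar Y,\bar Y',\mathcal E_s(X)$ are independent, so the second term equals $\mathbb E'B$. Square integrability is checked in Step 3. As $\hat D_1,\hat D_2,\hat H$ are conditionally independent, $\mathbb E'\hat\phi=c+D/Z=\bar\phi$, and
$$\operatorname{Var}'\hat\phi=\big(\operatorname{Var}'\hat D_1+\operatorname{Var}'\hat D_2\big)\big(Z^{-2}+\operatorname{Var}\hat H\big)+D^2\operatorname{Var}\hat H .\tag{8}$$

**Step 3: variance.** We have $n_1\operatorname{Var}'\hat D_1\le\int J^\top MJ/q$. This is at most $\Gamma$ on $G$, and always at most $C\epsilon^{-7/2}$. Therefore
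$$n_1\,\mathbb E\operatorname{Var}'\hat D_1\le\mathbb E[\Gamma\mathbf 1_G]+C\epsilon .$$
By (4), (5), Lemma 7(a) and $U,\hat U\ge U_-$,
$$\mathbb E'B^2\le e\int\frac{(\phi-c)^2}{q_0}\Big(\Delta^2+\frac{A^2w^4}{m}\Big)^2e^{-2U_-}\le C\int w^{-4}\big(\Delta^4+\epsilon^4w^8\big)q_0 .$$
This is always at most $C$. On $G$ it is at most $C\epsilon^4$, by (7). Hence $\mathbb E\operatorname{Var}'\hat D_2\le C\epsilon^4/n_2\le C\epsilon/L$.

Finally, $\mathbb ED^2\le C\epsilon^2$ and $\operatorname{Var}\hat H\le C/(\epsilon L)\le C\epsilon$. Taking expectations in (8) gives
$$L\,\mathbb E(\hat\phi-\bar\phi)^2\le(1+C\epsilon^{1/3})\,Z^{-2}\,\mathbb E[\Gamma\mathbf 1_G]+C\epsilon .\tag{9}$$

**Step 4: the transport design.** Since $\Gamma\le C$, (9) gives the bound $C/L$. Now assume (6). Adding $J^{\hat\mu-\mu}$ to a flow for $\mu$ produces a flow for $\hat\mu$. By (7) and Lemma 9(b),
$$\sqrt\Gamma\le\inf_{J'\in\mathcal J(\mu)}\int|S^{1/2}J'|+C\epsilon .\tag{10}$$
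For each fixed $J'\in\mathcal J(\mu)$,
$$\int|S^{1/2}J'|\le\int|\Sigma^{1/2}J'|+2\sqrt\epsilon\int|J'|+A\int_{Q^c}w|J'| .$$
The last two terms are deterministic and tend to zero. Since $\mathcal J(\mu)=Z\,\mathcal J((\phi-\bar\phi)\rho)$, this proves the limsup statement.

Under Assumption 2, (6) gives $S\preceq(1+4A\epsilon)\Sigma$ on $Q$. Let $f$ be admissible in Lemma 9(c) for $S$. Then Lemma 10 applies to $f/\sqrt{1+4A\epsilon}$ with $R=\epsilon^{-1/r}-1$, so
$$\int f\mu=Z\operatorname{Cov}_\rho(\phi,f)\le Z\sqrt{1+4A\epsilon}\,\big(\mathsf W+C\epsilon^{1/r}\big).$$
By Lemma 9(c) and (10), $\Gamma/Z^2\le\mathsf W^2+C\epsilon^{1/r}$. Inserting this in (9) gives the finite-$L$ bound of Theorem 1.

**Step 5: the posterior design.** Assume (6) and Assumption 2. On $Q$, we have $q\ge(1-C\sqrt\epsilon)\rho$ and $S\preceq(1+C\epsilon)\Sigma$. Outside $Q$, (4) and Lemma 9(b) give
$$q\ge\sqrt\epsilon\,q_0/C\ge\sqrt\epsilon\,w^3\rho/C\ge\epsilon^{-1/2}w^2\rho/C,$$
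so $S/q\preceq C\sqrt\epsilon\,I/\rho\preceq\Sigma/\rho$. Thus $S/q\preceq(1+C\sqrt\epsilon)\Sigma/\rho$ everywhere.

Compare $J$ with $ZJ'+J^{\hat\mu-\mu}$, for any flow $J'$ of $(\phi-\bar\phi)\rho$. By Lemma 9(b) and $q\ge\sqrt\epsilon\,q_1$, the second summand has norm at most $C\epsilon^{3/4}$ in $L^2(S/q)$. Including the optimization tolerance,
$$\sqrt\Gamma\le(1+C\sqrt\epsilon)Z\sqrt{\mathsf V}+C\sqrt\epsilon .$$
With (9), this gives the bound of Theorem 2. No query point in this design depends on $\phi$.

**Step 6: cost and capping.** The pilot uses at most $CL^{21/22}\le C\epsilon L$ queries. The averages $\bar Y,\bar Y'$ use $2mn_2\le C\epsilon L$. Apart from these and the $n_1$ main queries, the cost is a sum of $n_2+n_3$ independent variables with second moments at most $C$. Hence
$$\mathbb EN\le(1-\epsilon^{1/3}/2)L,\qquad\operatorname{Var}N\le C\epsilon L .$$
Chebyshev's inequality gives $\mathbb P(N>L)\le C\epsilon^{1/3}/L\le CL^{-1-\gamma}$.

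The capped output is $\hat\phi\mathbf 1_{N\le L}$. Its MSE exceeds that of $\hat\phi$ by at most $\bar\phi^2\,\mathbb P(N>L)$. For the transport design, its bias is at most
$$|\bar\phi|\,\mathbb P(N>L)+\big(\mathbb E(\hat\phi-\bar\phi)^2\,\mathbb P(N>L)\big)^{1/2}\le CL^{-1-\gamma/2}.\qquad∎$$

## D The Proof of Theorem 4

We perturb the noise law by a bounded tilt, as in [19, Ch. 25] and [20]. Here the tilt must also keep the mean a gradient field.

**The path.** Fix $0\ne f\in C_c^\infty$, $\eta>0$, and a closed ball $\mathcal B$ containing the support of $f$ in its interior. For $g\sim P_x$, write $\xi=g-b(x)$. Let $\tau(\xi)=\xi\min\{1,(2-|\xi|/k)_+\}$ and $\Sigma^{(k)}(x)=\mathbb E[\xi\tau(\xi)^\top]$.

By Assumption 1(b), $0\preceq\Sigma-\Sigma^{(k)}\preceq(Aw)^pk^{2-p}I$. Fix $k$ so large that $\Sigma^{(k)}\succeq\Sigma/(1+\eta)$ on $\mathcal B$. Define
$$s(x,g)=\nabla f(x)^\top\Sigma^{(k)}(x)^{-1}\big(\tau(\xi)-\mathbb E\tau(\xi)\big)$$
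on $\mathcal B$, and $s=0$ elsewhere. This function is bounded. Using $\mathbb E\tau\tau^\top\preceq\Sigma^{(k)}$,
$$\mathbb Es=0,\qquad\mathbb E[\xi s]=\nabla f,\qquad\mathbb Es^2\le(1+\eta)\iota_f(x).\tag{11}$$
For small $|t|$, let $\mathcal P_t$ have potential $U_t=U+t(f-f(0))$ and kernel $(1+ts(x,g))P_x(dg)$. By (11), the kernel has mean $\nabla U_t$ and covariance
$$\Sigma_t=\Sigma+t\,\mathbb E[\xi\xi^\top s]-t^2\nabla f\nabla f^\top .$$
The functions $\tau$, $\xi\tau^\top$ and $\xi\xi^\top\tau_i$ are Lipschitz in $\xi$, so their expectations are $\beta$-Hölder on $\mathcal B$. It follows that $\mathbb E[\xi\xi^\top s]$ is $\beta$-Hölder and compactly supported. Hence $\mathcal P_t\in\mathfrak C$ for small $|t|$. The derivative $\bar\phi_t'=-\operatorname{Cov}_{\rho_t}(\phi,f)$ is continuous in $t$.

Put $s_l=s(x_l,g_l)$. The likelihood ratio of the seed and the stopped transcript is $\Lambda_t=\prod_{l\le N}(1+ts_l)$.

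**Proof of (i).** This is a sequential Cramér–Rao argument [21], for which we verify the required differentiability. Let $\mathcal S=\sum_{l\le N}s_l$. By martingale orthogonality and (11),
$$\mathbb E_0\mathcal S^2=\mathbb E_0\sum_{l\le N}s_l^2\le(1+\eta)L\sup\iota_f .$$
We have $\mathbb E_0\Lambda_t=1$ and $\mathbb E_0\mathcal S=0$. Expanding each logarithm, using that $s$ is bounded, gives
$$\mathbb E_0[\Lambda_t-1-\log\Lambda_t]=\tfrac12t^2(1+O(t))\,\mathbb E_0\mathcal S^2 .$$
The nonnegative variables $(\Lambda_t-1-\log\Lambda_t)/t^2$ converge almost surely to $\mathcal S^2/2$ as $t\to0$. By Scheffé's lemma they converge in $L^1$. Since $(\sqrt u-1)^2\le u-1-\log u$, uniform integrability gives $(\sqrt{\Lambda_t}-1)/t\to\mathcal S/2$ in $L^2(\mathbb P_0)$.

Let $F=\hat\phi-\bar\phi$. By the bounded MSE hypothesis, $F(\sqrt{\Lambda_t}+1)$ is bounded in $L^2(\mathbb P_0)$. It converges to $2F$ almost surely, and hence weakly. Unbiasedness now gives
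$$\frac{\bar\phi_t-\bar\phi}{t}=\mathbb E_0\Big[F(\sqrt{\Lambda_t}+1)\frac{\sqrt{\Lambda_t}-1}{t}\Big]\longrightarrow\mathbb E_0[F\mathcal S].$$
Thus $\operatorname{Cov}_\rho(\phi,f)^2\le(1+\eta)L\sup\iota_f\cdot\mathbb E_0F^2$. Let $\eta\to0$ and apply Lemma 3.

**Proof of (ii).** We use the van Trees inequality [22] in the following form. Suppose the likelihood is absolutely continuous in $t$, with centered score and Fisher information $\mathcal I(t)$, and $\bar\phi_t$ is $C^1$. If $t$ has prior density $\ell^{-1}\cos^2(\pi t/2\ell)$ on $[-\ell,\ell]$, then every estimator satisfies
$$\mathbb E(\hat\phi-\bar\phi_t)^2\ge\frac{(\mathbb E\bar\phi_t')^2}{\mathbb E\,\mathcal I(t)+\pi^2/\ell^2}.\tag{12}$$

When $N$ is bounded, the score $\sum_{l\le N}s_l/(1+ts_l)$ is a bounded sum of $\mathbb P_t$-martingale differences. Therefore
$$\mathcal I(t)\le\frac{1+\eta}{1-|t|\|s\|_\infty}\,\mathbb E_t\sum_{l\le N}\iota_f(x_l).\tag{13}$$
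For unbounded $N$, first clip $\hat\phi$ to the range of $\bar\phi_t$, which cannot increase the risk. Then stop after $n$ queries, outputting $\bar\phi_0$ if unfinished, and let $n\to\infty$. By bounded convergence, (12) remains valid with the right side of (13) in place of $\mathcal I(t)$.

Take $\ell=a/\sqrt L$. The liminf in (ii) is then at least
$$\frac{\operatorname{Cov}_\rho(\phi,f)^2}{(1+\eta)\sup\iota_f+\pi^2/a^2}.\tag{14}$$
By Lemma 3, this exceeds $\kappa$ for suitable $f,\eta,a$.

**Proof of (iii).** Now $N\le L$, so $\mathbb E_0\Lambda_t^2\le(1+t^2\|s\|_\infty^2)^L\le e^{a^2\|s\|_\infty^2}$ for $|t|\le a/\sqrt L$. Since $\iota_f\in C_c$, the bounded variables $L^{-1}\sum_{l\le N}\iota_f(x_l)$ converge to $\int\iota_f\rho$ in $L^2(\mathbb P_0)$. By Cauchy–Schwarz, their $\mathbb P_t$-expectations converge to the same limit, uniformly in these $t$. So (14) holds with $\int\iota_f\rho$ in place of $\sup\iota_f$, and Lemma 3 concludes. ∎

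*Proof of Remark 5.* For $|t|\le a/\sqrt L$, both $U_t-U$ and $\Sigma_t-\Sigma$ are uniformly $O(L^{-1/2})=o(\epsilon)$. For large $L$, the event $G$ for $\mathcal P_t$ therefore implies (6) for the base instance. Steps 4 and 5 of Appendix C use $G$ only through (6), so they bound $\Gamma/Z^2$ in terms of the base constants. Apply (9) and Step 6 to $\mathcal P_t$, and use $Z_t\to Z$.

For tracking, the cap is inactive with probability tending to 1, and $n_1/L\to1$. The main queries are conditionally independent with density $q$, and $\|q-\rho\|_{L^1}\le C\sqrt\epsilon$ on $G$. Chebyshev's inequality gives the claim. ∎

## E The Proof of Theorem 6

We combine (12) with Bakhvalov's hidden-bump argument [17].

**The instances.** Write $x=(z,y)\in\mathbb R\times\mathbb R^{d-1}$. Let $k=\lceil(2L)^{1/(d-1)}\rceil$ and $h=k^{-2}/4$. Split $[0,1)^{d-1}$ into $k^{d-1}$ equal half-open cubes. Fix a nonzero smooth $\chi$, supported in the open unit cube, with $0\le\chi\le1$ and $|\nabla\chi|\le1$. Let $\chi_j$ be its rescaled copy in cube $j$. For $t,\omega_j\in[-1,1]$, set
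$$m(y)=h\sum_j\omega_j\chi_j(y),\qquad U=\tfrac12(z-m(y))^2+\tfrac12|y|^2-tz,\qquad P_x=\mathcal N(\nabla U(x),\sigma^2I).$$
Here $\sigma\in(0,1]$ is chosen below. We have $|m|\le h$, $|\nabla m|\le1$, and $\nabla^2m$ is bounded uniformly in $L$. So Assumptions 1 and 2 hold with $A=A(d,\sigma)$.

Under $\rho$, the variable $y$ has density $\varpi\propto e^{-|y|^2/2+tm}$, and $z=m(y)+t+\zeta$ for an independent standard normal $\zeta$. Thus $\bar\phi=t+\mathbb E_\varpi m$, and
$$\partial_t\bar\phi=1+\operatorname{Var}_\varpi m\ge1,\qquad\partial_{\omega_j}\bar\phi=h\,\mathbb E_\varpi\big[\chi_j\big(1+t(m-\mathbb E_\varpi m)\big)\big]\ge c_1h/L,\tag{15}$$
where $c_1>0$ depends only on $d$.

**An upper bound on $\mathsf V$.** The log-density ratio of $\varpi$ to the standard Gaussian oscillates by at most $2h$. Hence $\varpi$ has Poincaré constant at most $e^{2h}\le2$. By Riesz representation, there is a field $v(y)$ with $\mathbb E_\varpi|v|^2\le2h^2$ and $\mathbb E_\varpi[v\cdot\nabla F]=\operatorname{Cov}_\varpi(m,F)$ for all $F\in C_c^\infty$.

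Put $J=\rho\,(1+v\cdot\nabla m,\ v)$. For $f\in C_c^\infty$ and $F(y)=\mathbb Ef(m(y)+t+\zeta,y)$, Gaussian integration by parts gives
$$\int J\cdot\nabla f=\mathbb E_\rho\partial_zf+\mathbb E_\varpi[v\cdot\nabla F]=\operatorname{Cov}_\rho(\zeta,f)+\operatorname{Cov}_\rho(m,f)=\operatorname{Cov}_\rho(z,f).$$
Also $\int w|J|<\infty$ by Cauchy–Schwarz, so $J$ is a flow. Therefore
$$\mathsf V\le\sigma^2\big(1+2\operatorname{Var}_\varpi m+2\,\mathbb E_\varpi|v|^2\big)\le\sigma^2(1+6h^2)\le2.\tag{16}$$

**A lower bound on the risk.** Let the $\omega_j$ be independent uniform signs, and let $t$ independently have the prior of (12) with $\ell=1$. We may assume exactly $L$ queries. Let $\mathcal G$ be generated by the seed, the transcript, and the signs of the cubes containing the $y$-coordinate of some query. With $\Phi=\mathbb E[\bar\phi\mid\mathcal G,\omega]$,
$$\mathbb E(\hat\phi-\bar\phi)^2=\mathbb E(\bar\phi-\Phi)^2+\mathbb E(\Phi-\hat\phi)^2 .$$
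For fixed $\omega$, the Fisher information in $t$ is $L/\sigma^2$. By (12) and (15), the first term is at least
$$(L/\sigma^2+\pi^2)^{-1}\ge\sigma^2/L-\pi^2\sigma^4/L^2 .$$

At least $L$ cubes are unvisited, and the likelihood does not involve their signs. Given $\mathcal G$, these signs are therefore independent, uniform, and independent of $t$. For each unvisited $j$, (15) gives
$$\mathbb E[\omega_j(\Phi-\hat\phi)\mid\mathcal G]=\mathbb E[\omega_j\bar\phi\mid\mathcal G]\ge c_1h/L .$$
By Bessel's inequality, the second term is at least $c_1^2h^2/L$.

Combining these bounds with (16), some instance satisfies
$$L\,\mathbb E(\hat\phi-\bar\phi)^2-\mathsf V\ge c_1^2h^2-6\sigma^2h^2-\pi^2\sigma^4/L .$$
Here $h^2\ge c_2L^{-4/(d-1)}\ge c_2/L$ for some $c_2=c_2(d)>0$, because $d\ge5$. Choosing $\sigma$ small, depending only on $d$, makes the right side at least $c_1^2h^2/2$. ∎
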